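\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{{\pmb X}}
\newcommand{\bx}{{\pmb x}}
\newcommand{\bbeta}{{\pmb\beta}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\square$}

\title{Conformal predictive intervals for remaining survival time: when is one calibration enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{qin} calibrate a working survival model by re-sampling, and repeat the calibration at each landmark time to predict remaining survival. We ask when the baseline calibration can be carried forward instead, and answer in the large-sample limit. For a proportional hazards working model whose predictor has all exponential moments, the baseline thresholds are exact at all landmarks and levels if and only if the predictor is a true log relative risk plus independent measurement error. For a log-normal working model with a bounded predictor, the hazard given the predictor may be wrong only by a constant factor. For a Cox model fitted by partial likelihood, with bounded covariates and independent censoring of unbounded support, the reused lower bounds cannot even be conservative throughout unless the model is correct given its predictor.

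One may also condition the calibrated curve on survival. In any linear transformation model with a continuous, fully supported residual and a moment-determinate predictor uncorrelated with it, conservative lower bounds at all landmarks and levels force exact coverage given the predictor. Under boundedness and tail conditions, a survival-weighted coverage deficit of at most $\eps$ limits a smoothed conditional coverage error to order $\log\log(1/\eps)/\log(1/\eps)$, and this order is sharp.
\end{abstract}

\section{Introduction}

Conformal prediction turns a possibly wrong regression model into intervals with correct average coverage \citep{vovk05}. In cancer care such an interval is needed more than once. A patient who was given a range of survival times at diagnosis will want a new one after she has survived two years. For this purpose \citet{qin} divide her fitted survival curve by its value at the landmark time, and calibrate the resulting score afresh among the survivors. They regard the score as a generalized pivot: it is uniform if the working model is correct, and re-sampling estimates its distribution otherwise.

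This suggests a question about the score itself. Can it remain a pivot under a wrong model, in the sense that its distribution is not uniform but is the same at every landmark? If so, one calibration would serve every follow-up visit. It could be published with the model, and it would use the whole cohort instead of the few patients left at a late landmark. In practice it would even be enough for the baseline calibration to be conservative later on.

We answer the question for the three working models of \citet{qin}, under tail conditions on the predictor. For the Cox and Weibull models, exactly one kind of misspecification of the law given the predictor preserves the pivot, namely classical measurement error. For the log-normal model only a constant multiple of the hazard does. With bounded covariates and independent censoring, the usual likelihood fits exclude both possibilities.

We then study a second way to carry the calibration forward, which is to condition the calibrated survival curve on survival. Here the error distribution may be any continuous law with full support. Under a moment condition and an orthogonality condition on the predictor, the usual conformal requirement of at least nominal marginal coverage, imposed at all landmarks and levels, is equivalent to exact coverage given the predictor. Under stronger conditions we obtain the sharp approximate version of this equivalence.

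Section 2 sets up the problem and reviews earlier work. Sections 3 and 4 treat the two constructions, and Section 5 gives examples. Proofs are in the Appendix.

\section{Preliminaries}

\subsection{Working models}

Let $T\in(0,\infty)$ be a failure time and $\bX$ a covariate vector. Consider a linear transformation working model
\begin{equation}\label{model}
S(t|\bx)=K_0\{h(t)-\mu(\bx)\},
\end{equation}
where $h:(0,\infty)\to\mathbb R$ is an increasing bijection, $K_0:\mathbb R\to(0,1)$ is a decreasing bijection, and $S(0|\bx)=1$. We call $\mu=\mu(\bX)$ the predictor and $V=h(T)-\mu$ the residual. The predictor need not be linear in $\bX$, and the model need not be correct.

Proportional hazards models have $K_0(y)=\exp(-e^y)$, baseline cumulative hazard $\Lambda_0=e^h$ and relative risk $R=e^{-\mu}$. They include the Cox model, with $R=\exp(\bX\bbeta)$, and the Weibull model. The log-normal model has $h(t)=\sigma^{-1}\log t$ and $K_0=\bar\Phi=1-\Phi$, where $\Phi$ is the standard normal distribution function.

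\subsection{Conformal intervals at a landmark}

For a landmark $c\ge0$ with $P(T>c)>0$, define
\[
U_c=\frac{S(T|\bX)}{S(c|\bX)},\qquad H_c(v)=P(U_c<v\mid T>c),\quad 0<v<1.
\]
Among survivors, the set $\{t:S(t|\bX)<vS(c|\bX)\}$ gives a lower predictive bound with coverage $H_c(v)$. Its complement gives an upper bound with coverage $1-H_c(v)$, and two thresholds give a two-sided interval. \citet[Section 4.2]{qin} choose the thresholds as estimated quantiles of $H_c$, sampling from an inverse-probability-of-censoring weighted estimate of the law of $(T,\bX)$.

We work with the large-sample limit of this procedure, so $S$ denotes the limit of the fitted model. Suppose the fitted score of a new patient converges in probability to $U_c$, and an estimated threshold converges in probability to a continuity point $v$ of $H_c$. Then the coverage tends to $H_c(v)$ by Slutsky's lemma. The coverage deficits found below therefore do not disappear with more data.

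\subsection{Earlier work on calibration among survivors}

Conformal inference for censored outcomes was developed by \citet{candes} for lower bounds under Type I censoring. \citet{carvisiglia} extend the method of \citet{qin} to longitudinal covariates, and \citet{wang} construct history-dependent prediction sets with doubly robust variants. Both calibrate at a given landmark and establish coverage there. The calibrated curve in Section 4 is the large-sample form of a conformal predictive distribution \citep{vovk19}; see \citet{qi} for survival data.

In forecasting, $1-U_c$ is the excess probability integral transform. \citet{allen} study it as $c$ tends to the upper endpoint. They show that calibration given the forecast implies tail calibration, whereas calibration at baseline does not. It is well known that a uniform baseline score does not imply conditional calibration \citep{gbr,gr}. These results do not identify the laws for which one calibration works at all landmarks, which is our aim.

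Without covariates, $H_c=H_0$ is the lack-of-memory equation, whose many variants characterise the exponential law \citep{mt,lr}. With covariates, the rate is random and its dependence on $T$ is the unknown.

\section{Reusing the baseline thresholds}

Call the score a \emph{landmark pivot} if $H_c=H_0$ whenever $P(T>c)>0$. Every threshold then has the same coverage at each landmark as at baseline. We consider two classes of working models.
\begin{itemize}
\item[(C.1)] The model has proportional hazards, and $E(R^k)<\infty$ for all positive and negative integers $k$.
\item[(C.2)] The predictor is bounded, and $K_0$ has a positive continuous hazard $\kappa$ with $\kappa(y+s)/\kappa(y)\to1$ as $y\to\infty$, locally uniformly in $s$.
\end{itemize}
Condition (C.1) allows bounded or normal covariates. The hazard condition in (C.2) holds for the log-normal and log-logistic models.

\head{Theorem 1.} Under (C.1) or (C.2), the score is a landmark pivot if and only if there is a positive random variable $\gamma$, possibly on an enlarged probability space, such that
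\begin{equation}\label{frailty}
P(T>t\mid\mu,\gamma)=S(t|\bX)^\gamma\ \text{ for all }t,\qquad \gamma\text{ is independent of }T.
\end{equation}
In that case $H_c(v)=E(v^\gamma)$. Under (C.2), $\gamma$ must be constant. Under (C.1), an equivalent condition is that
\begin{equation}\label{error}
\Lambda_0(T)=\mathcal E/\lambda,\qquad \log R=\log\lambda-\log\gamma,
\end{equation}
for independent positive variables $\mathcal E,\lambda,\gamma$, with $\mathcal E$ standard exponential.

\medskip
The frailty in (\ref{frailty}) is unusual, since it is independent of the failure time rather than of the covariates. Representation (\ref{error}) says that a proportional hazards model holds for a latent risk $\lambda$, and that $\log R$ measures $\log\lambda$ with independent error.

This is the classical measurement error setting for Cox regression; see \citet{prentice}. Suppose a Cox model holds for $\bX^\circ$, and the recorded $\bX$ differs from $\bX^\circ$ by noise independent of $(T,\bX^\circ)$. Evaluating the true $(\bbeta,\Lambda_0)$ at $\bX$ gives a landmark pivot, whatever the noise distribution. The intervals need not be valid given the predictor, because under (C.1)
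\[
\cov\{\log(-\log U_0),\log R\}=\operatorname{var}(\log\gamma).
\]
Theorem 1 shows that, under (C.1), no other mechanism produces a pivot.

The parameters in this example are those targeted by a method that corrects for measurement error. We next consider the ordinary fits used by \citet{qin}. Let $C$ be the censoring time and $G(t)=P(C\ge t)$.
\begin{itemize}
\item[(C.3)] The covariates are bounded, and $P(T>t)$ is continuous and strictly decreasing on $[0,\infty)$. The time $C$ is independent of $(T,\bX)$, with $G(t)>0$ for all $t$. The parameters solve the population estimating equations: the partial likelihood and Breslow equations for the Cox model \citep{sk}, or the censored likelihood equations for a Weibull or log-normal regression with an intercept.
\end{itemize}

\head{Corollary 1.} Under (C.3), for each of the three working models, the score is a landmark pivot if and only if $P(T>t\mid\mu)=S(t|\bX)$ for all $t$. For the Cox model, each of the following is also equivalent to this:
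\begin{itemize}
\item[(i)] the reused lower bounds are conservative, that is, $H_c(v)\ge H_0(v)$ for all $c,v$;
\item[(ii)] the reused upper bounds are conservative, that is, $H_c(v)\le H_0(v)$ for all $c,v$.
\end{itemize}

Thus, if the fitted Cox model is wrong given its own predictor, its reused lower bound undercovers at some landmark and level, and so does its reused upper bound.

\section{Extensions to the calibrated survival curve}

\subsection{Conditioning after calibration}

Section 3 conditions the working curve on survival and then applies the baseline calibration. We now reverse the order. Throughout this section, assume that $K(y)=P(V>y)$ is continuous and strictly decreasing on $\mathbb R$. The baseline conformal bounds at all levels are the quantiles of
\[
\widetilde S(t|\bx)=H_0\{S(t|\bx)\}=K\{h(t)-\mu(\bx)\},
\]
and $U=K(V)$ is uniform. Even when $S$ is a Cox model, $\widetilde S$ generally does not have proportional hazards, so $K$ must be left arbitrary.

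At landmark $c$, the \emph{updated} lower bound of nominal coverage $v$ is given by the set $\{t:\widetilde S(t|\bx)<v\widetilde S(c|\bx)\}$. With $y=h(c)$, put
\[
\Delta(y,v)=P\{U<vK(y-\mu)\}-vP\{h(T)>y\}.
\]
This is the coverage among survivors minus $v$, multiplied by $P(T>c)$. We use two conditions.
\begin{itemize}
\item[(C.4)] The predictor has finite moments of all orders, and they determine its law.
\item[(C.5)] There is a continuous, strictly increasing $\psi$ with $E\{(1+|\mu|)|\psi(V)|\}<\infty$ and $\cov\{\mu,\psi(V)\}\le0$.
\end{itemize}
Condition (C.4) holds if $\mu$ has a moment generating function near zero. Condition (C.5) holds with $\psi(y)=y$ for population least squares with an intercept, which is the target of the censoring-weighted estimator of \citet{stute}. With bounded covariates, it holds with $\psi(y)=e^y$ for Cox and Weibull models fitted to the law of $(T,\bX)$. It is not automatic for an unweighted censored likelihood fit.

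\head{Theorem 2.} Consider any working model (\ref{model}), with $K$ continuous and strictly decreasing.
\begin{itemize}
\item[(a)] If $E|\mu|<\infty$, then for each $v\in(0,1)$,
\begin{equation}\label{sum}
\int_{-\infty}^{\infty}\Delta(y,v)\,dy=\cov\{\mu,I(U<v)\}.
\end{equation}
\item[(b)] Under (C.4), $\Delta\equiv0$ if and only if $V$ is independent of $\mu$.
\item[(c)] Under (C.4) and (C.5), $\Delta\ge0$ everywhere if and only if $V$ is independent of $\mu$.
\end{itemize}

Independence of $V$ and $\mu$ means that $P(T>t\mid\mu)=\widetilde S(t|\bX)$, so every updated interval has exact coverage given the predictor. Part (c) derives this from marginal inequalities for lower bounds alone. Part (a) applies at a single level: the coverage error accumulated over landmarks equals the covariance between the predictor and the baseline coverage indicator.

\head{Remark.} Part (b) also bears on the landmark-specific intervals of \citet{qin}. Suppose that each $H_c$ is continuous, and that these intervals all arise by conditioning one predictive distribution per patient, so that
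\[
H_c\{S(t|\bx)/S(c|\bx)\}=\widetilde S(t|\bx)/\widetilde S(c|\bx),\qquad t>c.
\]
Since $H_c(U_c)$ is uniform among survivors, $\Delta\equiv0$. Under (C.4), the intervals given at successive visits can therefore be coherent in this sense only if they are valid given the predictor.

\subsection{Approximate coverage}

Coverage is never known exactly, so we ask what remains of Theorem 2(c) when a small deficit is allowed. Measure the conditional coverage error at baseline by
\[
\rho=\sup_{v,w}\big|E[w(\mu)\{P(U<v\mid\mu)-v\}]\big|,
\]
where $0<v<1$ and $w$ ranges over $1$-Lipschitz functions. Then $\rho=0$ if and only if $V$ and $\mu$ are independent. Fix $M\ge1$.
\begin{itemize}
\item[(C.6)] We have $|\mu|\le M$ and $\cov(\mu,V)\le0$. The residual has a density bounded by $M$, and $P(|V|>y)\le Me^{-y/M}$ for $y\ge0$.
\end{itemize}

\head{Theorem 3.} Let $K$ be continuous and strictly decreasing.
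\begin{itemize}
\item[(a)] There are $C_M,\eps_M>0$, depending only on $M$, such that (C.6) and $\Delta\ge-\eps$, with $0<\eps\le\eps_M$, imply
\[
\rho\le C_M\frac{\log\log(1/\eps)}{\log(1/\eps)}.
\]
\item[(b)] There are $M,c_0>0$ such that, for every sufficiently small $\eps$, some law satisfies (C.6), $\cov(\mu,V)=0$, $|\Delta|\le\eps$ and
\[
\rho\ge c_0\frac{\log\log(1/\eps)}{\log(1/\eps)}.
\]
For this law, $|P(U<1/2\mid\mu)-1/2|=1/8$ almost surely.
\end{itemize}

Approximate validity at all landmarks thus controls coverage in broad, smoothly weighted risk groups. The control improves very slowly, and it does not extend to individual values of the predictor.

\section{Examples}

\head{Unequal variances.} Let $\log T=\mu+\sigma(\mu)Z$, with $h=\log$. Here $Z$ is standard normal and independent of a bounded, nonconstant $\mu$, and $\sigma$ is positive, continuous and strictly increasing. For $v>1/2$ we have $K^{-1}(v)=-q<0$. Hence $P(U<v\mid\mu)=\Phi\{q/\sigma(\mu)\}$ is strictly decreasing in $\mu$. By (\ref{sum}), the updated lower bound at each nominal level above $50\%$ undercovers at some landmark.

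\head{Finitely many moments do not suffice in (C.1).} Let $\Lambda_0(t)=t$ and $P(T>t)=(1+t)^{-a}$, with $a>0$. Put $R=\zeta/(1+T)$, where $\zeta$ is independent of $T$ and uniform on $[1,2]$. Then
\[
-\log U_c=\zeta\{1-(1+c)/(1+T)\},
\]
whose law given $T>c$ is free of $c$. This variable is bounded, so it is not of the form $\mathcal E/\gamma$, and (\ref{frailty}) fails. Yet $E(R^k)<\infty$ for all $k>-a$, and $a$ may be arbitrarily large.

\head{Ordered hazards cannot replace (\ref{model}).} Take three groups with probabilities $1/4,1/2,1/4$ and working curves
\[
S_1(t)=e^{-t},\qquad S_3(t)=e^{-2t},\qquad S_2=\{(S_1^2+S_3^2)/2\}^{1/2}.
\]
Let the true curves be $S_j+\chi_j(S_j^2-S_j)/2$, with $\chi=(1,-1,1)$. If $J$ is the group, then
\[
P(T>c)\{H_c(v)-v\}=\tfrac12(v^2-v)E\{\chi_JS_J(c)^2\}=0.
\]
Coverage is exact at all landmarks and levels, although the coverage of the baseline median is wrong by $1/8$ in every group.

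\head{A log-normal model with an unbounded predictor.} The last example shows that finiteness of all moments can replace neither boundedness in (C.2) nor determinacy in (C.4).

\head{Proposition 1.} There is a law of $(T,\mu)$ with the following properties. The predictor has all moments. The residual $V=\log T-\mu$ is standard normal and uncorrelated with $\mu$. The model $S(t|\bX)=\bar\Phi(\log t-\mu)$ has $H_c(v)=v$ for all $c,v$. Nevertheless, $V$ and $\mu$ are dependent.

\section{Concluding remarks}

The results justify a step that \citet{qin} built into their method. Under (C.3), if one of their fitted models is wrong given its predictor, its thresholds must change with the landmark. Conditioning the calibrated curve helps only in a specific case. Under (C.4) and (C.5), it is valid throughout exactly when the residual is independent of the predictor, so that only the error distribution was misspecified. On the positive side, a Cox model with error-corrected parameters needs only one calibration under classical measurement error.

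Our statements concern population limits and the whole distribution of $T$. They do not cover follow-up that ends at a fixed time, and conditional validity refers to the predictor, not to the full covariate vector. Apart from (\ref{sum}), the characterisations use all nominal levels. We have not obtained an approximate version of Theorem 1.

\appendix
\section{Appendix: proofs}

We write $E(Y;B)$ for $E\{YI(B)\}$. The proof of Theorem 1 under (C.2) uses Theorem 2(b), which is proved independently in Section A.3.

\subsection{Proof of Theorem 1}

If (\ref{frailty}) holds, then
\[
P(U_c<v,\,T>c)=E\{v^\gamma S(c|\bX)^\gamma\}=E(v^\gamma;T>c)=E(v^\gamma)P(T>c).
\]
So the score is a landmark pivot. Also (\ref{error}) implies (\ref{frailty}), because $\lambda=\gamma R$.

Conversely, suppose the score is a landmark pivot. Put $W=-\log U_0$ and $p(u)=P(W>u)$.

\head{The case (C.1).} Replace $T$ by $\Lambda_0(T)$, so that $W=RT$, and put $s(c)=P(T>c)$. The pivot property reads
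\begin{equation}\label{fe}
P\{R(T-c)>u\}=s(c)p(u),\qquad c,u\ge0.
\end{equation}

\emph{Step 1: moments.} Fix an integer $k\ge1$ and choose $u>0$ with $2^kp(u)\le1/2$. If $T>2c$ and $R>u/c$, then $R(T-c)>u$. By (\ref{fe}) and Markov's inequality,
\[
s(2c)\le p(u)s(c)+(u/c)^kE(R^{-k}).
\]
Thus $a_j=2^{jk}s(2^j)$ satisfies $a_{j+1}\le a_j/2+(2u)^kE(R^{-k})$ and is bounded. As $k$ is arbitrary, $T$ has all moments. By the Cauchy--Schwarz inequality, so does $W$.

\emph{Step 2: the marginal laws.} The event in (\ref{fe}) also equals $\{(W-u)/R>c\}$. Integrating (\ref{fe}) against $ku^{k-1}du$, and separately against $kc^{k-1}dc$, gives
\[
E\{R^k(T-c)_+^k\}=E(W^k)s(c),\qquad E\{R^{-k}(W-u)_+^k\}=E(T^k)p(u).
\]
These are representations of the type studied by \citet{williamson}. For $c>0$ the first can be differentiated $j<k$ times under the expectation, since $R^k(T-c)_+^{k-j}\le c^{-j}W^k$. Hence $(-1)^js^{(j)}\ge0$ on $(0,\infty)$ for every $j$. The same argument applies to $p$.

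By Bernstein's theorem, a function with these derivative signs and limit $1$ at zero is the Laplace transform of a probability law on $[0,\infty)$ \citep[Section XIII.4]{feller}. So $s(c)=E(e^{-c\lambda})$ and $p(u)=E(e^{-u\gamma})$. Both $\lambda$ and $\gamma$ are positive, because $s$ and $p$ vanish at infinity.

\emph{Step 3: the joint law.} Take $\mathcal E,\lambda,\gamma$ independent, and put $T'=\mathcal E/\lambda$ and $W'=\mathcal E/\gamma$. The event in (\ref{fe}) is $\{c/T+u/W<1\}$, and
\[
P(c/T'+u/W'<1)=P(\mathcal E>c\lambda+u\gamma)=s(c)p(u).
\]
Replacing $(c,u)$ by $(c/x,u/x)$, $x>0$, shows that $c/T+u/W$ and $c/T'+u/W'$ have the same law for all $c,u\ge0$. Therefore $(1/T,1/W)$ and $(1/T',1/W')$ have the same bivariate Laplace transform. It follows that $(T,R)$ has the law of $(\mathcal E/\lambda,\lambda/\gamma)$. Drawing $(\mathcal E,\lambda,\gamma)$ from their conditional law given this pair yields (\ref{error}) on an enlarged space.

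\head{The case (C.2).} Put $\mathcal L=-\log K_0$, $Z=h(T)$ and $y=h(c)$. On $\{Z>y\}$,
\[
-\log U_c=\int_y^Z\kappa(z-\mu)\,dz.
\]
If $Z$ had a finite upper endpoint, this would tend to zero uniformly as $y$ increased to that endpoint. That is impossible, since its conditional law is that of $W>0$. Hence $Z$ is unbounded above.

By (C.2), the ratio of the integral to $\mathcal L(Z)-\mathcal L(y)$ tends to $1$ uniformly on $\{Z>y\}$ as $y\to\infty$. Consequently
\[
\frac{P\{\mathcal L(Z)>x+u\}}{P\{\mathcal L(Z)>x\}}\longrightarrow p(u),\qquad x\to\infty,
\]
at continuity points of $p$. As in the classical theory of residual lifetimes \citep{bdh}, multiplying two such ratios gives $p(u+u')=p(u)p(u')$ at continuity points, and right continuity extends this to all $u,u'\ge0$. Since $0<W<\infty$, we get $p(u)=e^{-\gamma u}$ for a constant $\gamma\in(0,\infty)$.

Thus $K=K_0^\gamma$, and the updated score $U_c^\gamma$ is uniform among survivors for every $c$. This means $\Delta\equiv0$. A bounded predictor satisfies (C.4), so $V$ is independent of $\mu$ by Theorem 2(b). This is (\ref{frailty}). Any other frailty satisfying (\ref{frailty}) has the same transform $E(v^\gamma)=H_0(v)$, so it equals the same constant. \done

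\subsection{Proof of Corollary 1}

If the model is correct given $\mu$, then $H_c(v)=v$ and all the assertions hold. For the converse, note that the Breslow equation under independent censoring is
\[
d\Lambda_0(t)=P(T\in dt)/E(R;T\ge t).
\]
By (C.3), $\Lambda_0$ is an increasing bijection of $[0,\infty)$, so the fitted Cox model has the form (\ref{model}). By Fubini's theorem,
\begin{equation}\label{breslow}
E(-\log U_c;T>c)=\int_c^\infty E(R;T\ge t)\,d\Lambda_0(t)=P(T>c).
\end{equation}
Hence $-\log U_c$ has conditional mean $1$ at every landmark. Two stochastically ordered laws with the same finite mean coincide. Each of (i) and (ii) therefore implies that the score is a landmark pivot.

Now suppose the score is a landmark pivot, for any of the three models. Theorem 1 applies, and it remains to show that $\gamma=1$. With $\Lambda=-\log S$, the score equations have the form
\[
E\{a(T,\bX)G(T)\}=E\int_0^Ta(t,\bX)G(t)\,d\Lambda(t|\bX),
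\]
where $a$ is a derivative of the log hazard with respect to a regression coefficient, or a linear combination of such derivatives. Given $(\mu,\gamma)$, the cumulative hazard of $T$ is $\gamma\Lambda$. So if $a$ depends on $\bX$ only through $\mu$, the equation becomes
\begin{equation}\label{score}
E\{(1-\gamma^{-1})a(T,\bX)G(T)\}=0.
\end{equation}

For the log-normal model, $\gamma$ is constant. The intercept gives, up to sign, $a(T,\bX)=\kappa'(V)/\kappa(V)=\kappa(V)-V$, which is positive and integrable. Thus $\gamma=1$.

For the other two models use (\ref{error}). The independent variables $\log\lambda$ and $\log\gamma$ are bounded, because their difference is. We have $E(\gamma^{-1})=1$, by (\ref{breslow}) at $c=0$ for the Cox model and by (\ref{score}) with $a=1$ for the Weibull model. Now take $a=\log R=\log\lambda-\log\gamma$. Since $\gamma$ is independent of $(\lambda,T)$, (\ref{score}) reduces to
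\[
E\{(1-\gamma^{-1})\log\gamma\}\,E\{G(T)\}=0.
\]
As $(1-x^{-1})\log x>0$ for $x\ne1$, we conclude that $\gamma=1$. \done

\subsection{Proof of Theorem 2}

For $0<v\le1$, let $P_v$ and $E_v$ denote probability and expectation given $U<v$. On this event put $V_v=K^{-1}(U/v)$. Under $P_v$, the variable $V_v$ has the law of $V$. The event $\{U<vK(y-\mu)\}$ equals $\{U<v,\ \mu+V_v>y\}$, so
\begin{equation}\label{key}
\Delta(y,v)=v\{P_v(\mu+V_v>y)-P(\mu+V>y)\}.
\end{equation}
Write $D(v)=\cov\{\mu,I(U<v)\}$. It is continuous in $v$.

(a) Subtract $P_v(V_v>y)=P(V>y)$ from both probabilities in (\ref{key}). For real $m$ and $x$, the function $y\mapsto I(m+x>y)-I(x>y)$ has integral $m$ and absolute integral $|m|$. By Fubini's theorem, $\Delta(\cdot,v)$ is integrable, with integral $v(E_v\mu-E\mu)=D(v)$.

(b) Independence gives $\Delta\equiv0$ by (\ref{key}). Conversely, suppose $\Delta\equiv0$. Then $E_v\exp\{i\xi(\mu+V_v)\}$ is free of $v\in(0,1]$ for each real $\xi$. We prove by induction that $E(\mu^m|U)=E(\mu^m)$, which is trivial for $m=0$.

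Assume the claim for all $j<m$. Then $E_v(\mu^je^{i\xi V_v})=E(\mu^j)E(e^{i\xi V})$ is free of $v$ for $j<m$. Hence, for $\xi\neq0$, so is
\[
\frac{m!}{(i\xi)^m}E_v\bigg[e^{i\xi V_v}\bigg\{e^{i\xi\mu}-\sum_{j<m}\frac{(i\xi\mu)^j}{j!}\bigg\}\bigg].
\]
The integrand, including the factor in front, is bounded by $|\mu|^m$ and tends to $\mu^m$ as $\xi\to0$. Therefore $E_v(\mu^m)=E(\mu^m)$ for all $v$, which proves the claim for $m$. By (C.4), $\mu$ has the same law under every $P_v$. It is thus independent of $U$, and so of $V$.

(c) Only necessity remains. If $\Delta\ge0$, then $D\ge0$ by (a). Writing $\psi(V)-\psi(0)=\int\{I(V>y)-I(0>y)\}\,d\psi(y)$ gives Hoeffding's covariance identity in the form
\begin{equation}\label{hoeffding}
\cov\{\mu,\psi(V)\}=\int D\{K(y)\}\,d\psi(y).
\end{equation}
The left side is at most zero, $D$ is continuous, and $\psi$ is strictly increasing. Hence $D\equiv0$. By (a), each nonnegative, right-continuous function $\Delta(\cdot,v)$ has integral zero and so vanishes. Now apply (b). \done

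\subsection{Proof of Theorem 3}

(a) Put $\ell=\log(1/\eps)$. The constant $C_M$ may change from line to line, and $\eps$ is small in terms of $M$.

\emph{Step 1: from a one-sided to a two-sided bound.} By (\ref{key}) and (C.6),
\[
|\Delta(y,v)|\le C_Me^{-|y|/M},\qquad |D\{K(y)\}|\le C_Me^{-|y|/M}.
\]
The first bound and $\Delta\ge-\eps$ give $\int\Delta^-(y,v)\,dy\le C_M\eps\ell$, where $\Delta^-$ is the negative part. So $D\ge-C_M\eps\ell$ by (\ref{sum}). The second bound then gives $\int D^-\{K(y)\}\,dy\le C_M\eps\ell^2$. By (\ref{hoeffding}) with $\psi(y)=y$, the same bound holds for the positive part $D^+$.

Since $V$ has a bounded density, $\int_0^1D^+(v)\,dv\le C_M\eps\ell^2$. The function $D$ is $2M$-Lipschitz and vanishes at $0$ and $1$, so $\max D\le C_M\eps^{1/2}\ell$. Therefore, for every $v$,
\begin{equation}\label{l1}
\int|\Delta(y,v)|\,dy=D(v)+2\int\Delta^-(y,v)\,dy\le\eps^{1/3}.
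\end{equation}

\emph{Step 2: exponential weights.} Let $L=M\ell$ and $r=1/\{10(L+M)\}$, and let $[y]_L$ denote $y$ truncated to $[-L,L]$. For complex $s$ with $|s|\le r$, define
\[
D_s(v)=E[e^{s\mu}\{I(U<v)-v\}],\qquad g(y)=e^{s[y]_{L+M}},\qquad k(x)=e^{s[K^{-1}(x)]_L},
\]
with $k$ extended continuously to $[0,1]$. As $|g'|\le1$, (\ref{key}) and (\ref{l1}) give
\[
|vE_vg(\mu+V_v)-vEg(\mu+V)|=\Big|\int g'(y)\Delta(y,v)\,dy\Big|\le\eps^{1/3}.
\]
We have $g(\mu+V_v)=e^{s\mu}k(U/v)$ unless $|V_v|>L$, an event of $P_v$-probability at most $M\eps$. Both functions are bounded by $e^{0.1}$. Hence
\[
\big|E\{e^{s\mu}k(U/v);U<v\}-vE\{e^{s\mu}k(U)\}\big|\le C_M\eps^{1/3}.
\]
The expression inside the modulus equals $\int_0^vk(x/v)\,dD_s(x)-v\int_0^1k(x)\,dD_s(x)$. Since $D_s(0)=D_s(1)=0$, integration by parts turns it into
\[
k(1)D_s(v)-\int_0^1\{D_s(vx)-vD_s(x)\}\,dk(x).
\]
Here $|k(1)|\ge e^{-0.1}>0.9$, and the total variation of $k$ is at most $0.2e^{0.1}<0.23$. Taking the supremum over $v$ gives
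\[
(0.9-0.46)\sup_v|D_s(v)|\le C_M\eps^{1/3},\qquad |s|\le r.
\]

\emph{Step 3: Lipschitz weights.} The function $s\mapsto D_s(v)$ is entire, so Cauchy's inequality gives
\[
\big|E[\mu^j\{I(U<v)-v\}]\big|\le C_M\eps^{1/3}j!\,r^{-j}.
\]
We pass from moments to Lipschitz functions by polynomial approximation, as in \citet{kv}. Since $U$ is uniform, we may assume $w(0)=0$. By Jackson's theorem \citep[Chapter 7]{dl}, some polynomial of degree at most $N$ is within $C_M/N$ of $w$ on $[-M,M]$. It is bounded there by $C_M$, so its Chebyshev expansion shows that its coefficients are at most $C_M^N$ in modulus. Thus
\[
\rho\le C_M/N+\eps^{1/3}(C_MN\ell)^N.
\]
Take $N=\lfloor\ell/(12\log\ell)\rfloor$. For small $\eps$ we have $C_MN\ell\le\ell^2$, and the last term is at most $\eps^{1/6}$. This proves (a).

\medskip
(b) We use the standard device of matching moments at Chebyshev points. For large $N$, let $J$ be uniform on $\{0,\dots,2N-1\}$, and put $\mu=\cos(\pi J/N)$ and $\chi=(-1)^J$. Then $\chi$ is a function of $\mu$. Orthogonality of the discrete Fourier basis gives $E(\chi\mu^j)=0$ for $0\le j<N$. Define $U$ by
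\[
P(U<v\mid\mu)=v+\chi(v^2-v)/2,
\]
and put $K=\bar\Phi^{1/2}$, $V=K^{-1}(U)$ and $h(T)=\mu+V$. Then $U$ is uniform, $\cov(\mu,V)=0$, and (C.6) holds with $M$ free of $N$. The conditional error at $v=1/2$ is $1/8$. Direct calculation gives
\[
\Delta(y,v)=\tfrac12(v^2-v)E\{\chi\bar\Phi(y-\mu)\}.
\]
By Fourier inversion, $\sup|\Phi^{(N)}|\le(2\pi)^{-1}\int|\xi|^{N-1}e^{-\xi^2/2}d\xi\le(2^NN!)^{1/2}$. Taylor expansion in $\mu$ therefore gives $|\Delta|\le(2^N/N!)^{1/2}$. The least $N$ that makes this at most $\eps$ is of order $\ell/\log\ell$.

Finally, let $w$ be the distance to the support points with $\chi=-1$. A fixed proportion of the points with $\chi=1$ lie in $[-1/2,1/2]$, where the spacing is of order $1/N$. Hence $\rho\ge E\{\chi w(\mu)\}/8$, which is at least a constant multiple of $1/N$. \done

\subsection{Proof of Proposition 1}

Let $Z$ be standard normal with density $\varphi$. For $\re z>-1$ and real $\xi$, put
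\[
F(z,\xi)=E\{\bar\Phi(Z)^ze^{i\xi Z}\},\qquad A(\xi)=E\{e^{i\xi Z}\log\bar\Phi(Z)\}.
\]
Since $-\log\bar\Phi(Z)$ is standard exponential, $|A|\le1$ and
\begin{equation}\label{expand}
|F(z,\xi)-e^{-\xi^2/2}-zA(\xi)|\le2|z|^2,\qquad |z|\le1/2.
\end{equation}
We first find a zero of $F$ with $\re z>0$, and then build the law from it.

\emph{Step 1: some $\xi_0$ has $-\re A(\xi_0)>4e^{-\xi_0^2/4}$.} Otherwise the Schwartz function
\[
g(y)=\tfrac12\varphi(y)\log\{\Phi(y)\bar\Phi(y)\}+4\pi^{-1/2}e^{-y^2}
\]
has the nonnegative Fourier transform $\re A(\xi)+4e^{-\xi^2/4}$. Then $g/g(0)$ is a characteristic function. A characteristic function that is analytic near zero is either entire, or analytic in a horizontal strip whose purely imaginary boundary points are singular \citep[Theorem 7.1.1]{lukacs}.

For real $y$ we have $\Phi(iy)\bar\Phi(iy)=|\Phi(iy)|^2\ge1/4$. So $g$ continues analytically along the whole imaginary axis, and must be entire. Then $\Phi(1-\Phi)$ is the exponential of an entire function. The entire function $\Phi$ would omit both $0$ and $1$, contrary to Picard's theorem.

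\emph{Step 2: a curve of zeros.} Write $\eta=e^{-\xi_0^2/2}$, $A=A(\xi_0)$ and $a=-\re A$. Then $16\eta<a^2\le1$, so $\xi_0\ne0$. The point $z_0=-\eta/A$ has real part $\eta a/|A|^2>0$. On the circle $|z-z_0|=(\re z_0)/2$ we have $|z|\le2\eta/|A|<1/8$ and
\[
|\eta+zA|=\frac{\eta a}{2|A|}>\frac{8\eta^2}{|A|^2}\ge2|z|^2.
\]
By (\ref{expand}) and Rouch\'e's theorem, $F(\cdot,\xi_0)$ has a simple zero inside the circle. The implicit function theorem gives a smooth $z(\xi)$ with $F\{z(\xi),\xi\}=0$ and $\re z(\xi)>0$, on an open interval $\mathcal I$ that contains $\xi_0$ but not $0$.

\emph{Step 3: the law.} Take a nonzero smooth real function $b$ with compact support in $\mathcal I$. For $m\in\mathbb R$ and $0<u<1$, put
\[
q(m,u)=\re\int b(\xi)e^{-i\xi m}u^{z(\xi)}d\xi,\qquad q^*(m)=\sup_u|q(m,u)|.
\]
Every $\xi$-derivative of $b(\xi)u^{z(\xi)}$ is bounded uniformly in $u$, so $q^*$ decays faster than any power. Rescale $b$ so that $\int q^*=1$.

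The transform $\int e^{i\xi m}q(m,u)\,dm$ equals $\pi b(\xi)u^{z(\xi)}$ on $\mathcal I$. It is determined by conjugation on $-\mathcal I$, and vanishes elsewhere. In particular it vanishes near zero. Thus $q^*(m)+q(m,u)$ is a probability density for a pair $(\mu,U)$ in which $U$ is uniform, $\mu$ has all moments and $E(\mu|U)$ is constant. The pair is dependent, because $E(e^{i\xi\mu}|U=u)$ varies with $u$ when $b(\xi)\ne0$.

Put $V=\bar\Phi^{-1}(U)$ and $T=e^{\mu+V}$. For $\xi\in\mathcal I$,
\[
E_ve^{i\xi(\mu+V_v)}=e^{-\xi^2/2}\int e^{i\xi m}q^*(m)\,dm+\pi b(\xi)v^{z(\xi)}F\{z(\xi),\xi\}.
\]
The last term is zero. The contribution of $q$ also vanishes on $-\mathcal I$ by conjugation, and trivially elsewhere. So the law of $\mu+V_v$ under $P_v$ is free of $v$, and $\Delta\equiv0$ by (\ref{key}). Since $K=K_0=\bar\Phi$, this says that $H_c(v)=v$ for all $c,v$. \done

\end{document}
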